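# Non-Interactive Differential Privacy for Range Queries: Local Pseudorandom Generators Rule Out Efficient Near-Optimal Mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract**—Noise that is tailored to a set of counting queries can be far smaller than noise calibrated to the sensitivity of the set. General methods for tailoring the noise take time exponential in the number of attributes. We ask whether a polynomial-time mechanism can reach comparable accuracy on every set of range queries. Assuming pseudorandom generators with constant locality and polynomial stretch, it cannot. Fix ε > 0 and any polynomial-time mechanism that is (ε, 1/n)-differentially private on databases of n records. There are arbitrarily large sets of m COUNT range queries on which, with constant probability, its root mean squared error is at least $m^{1/21}$ times the expected maximum error of the Gaussian matrix mechanism. On other sets it loses a factor $m^{1/44}$ to an ε-differentially private mechanism that adds data-independent noise. The efficient mechanism may be biased and data-dependent, and it need not output synthetic data. The hard queries each constrain polynomially many binary attributes. Their sensitivity is known exactly, and their overlap graph is a single clique.

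**Index Terms**—Differential privacy, range queries, matrix mechanism, computational hardness, local pseudorandom generators.

## 1 Introduction

A statistical database should answer aggregate questions without exposing the people it describes. Differential privacy (DP) [1] makes this precise. If Alice's record is replaced with another, the distribution of the published answers must stay almost the same. The price is error in the answers, and an analyst, Bob, wants that error to be as small as his queries allow.

Suppose Bob submits a batch $Q$ of range queries. The Laplace mechanism adds noise proportional to the $L_1$ sensitivity of $Q$, which is NP-hard to compute [2]. Inan, Gursoy and Saygin [3] bound the sensitivity through the cliques of the graph that records which query ranges overlap. Their goal is an efficient interface that accepts any such batch and answers it without unnecessary noise.

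Even the exact sensitivity may call for unnecessary noise. The matrix mechanism [4] measures a different set of queries and reconstructs Bob's answers from them. With Gaussian noise and the best measurements, it is nearly optimal among all approximately private mechanisms on large databases [5], [6]. However, the program that finds these measurements is exponentially large in the number of attributes. Scalable methods exist for marginals and related structured query sets [7], [8], [9], [10]. This leaves a basic question:

> Is there a polynomial-time private mechanism whose error, on every set of range queries, is close to that of a mechanism tailored to the set?

NP-hardness of the sensitivity does not answer this question. A mechanism has to report answers, and it need not compute the sensitivity or find good measurements. For example, it can clip each record's contribution at a privately chosen threshold [11], [12]. Cryptographic lower bounds such as [13] cover all efficient mechanisms, but their queries decrypt ciphertexts. A range query is only a conjunction of comparisons.

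In this paper, we answer the question negatively, assuming local pseudorandom generators.

### 1.1 Overview and contributions

Following Ullman [13], we hide an encrypted fingerprinting code in the queries and give each individual a key. An efficient mechanism that answers accurately is then correlated with some individual's codeword, which violates privacy.

The new task is to show that the *same* queries admit a much more accurate private mechanism. That mechanism must protect every possible record, including records with wrong keys, partial keys, or pieces of several keys. A single conjunction cannot test whether a key is valid without revealing it. We deal with these records in three steps.

First, different individuals use almost disjoint groups of queries. A record that mixes two individuals therefore satisfies few queries.

Second, each codeword bit is encrypted many times. Decrypting with *any* key and averaging gives approximately a scalar multiple of the true codeword.

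Third, we perform this averaging without asking a query that computes an average. We arrange the conjunctions on a Boolean cube so that the average becomes one high-degree Fourier coefficient of the answers. Hiding that coefficient is expensive for anyone who does not know the codewords. Hiding everything else is polynomially cheaper.

Our contributions are the following.

- We construct query sets whose exponentially many answer patterns can all be described explicitly (Th. 1 and Th. 2).
- We give accurate tailored mechanisms for them, under both approximate and pure DP (Cor. 1 and Cor. 2).
- Assuming local pseudorandom generators, we prove that every polynomial-time $(\varepsilon,1/n)$-DP mechanism with constant $\varepsilon$ loses a factor $m^{1/21}$ to the first and $m^{1/44}$ to the second, for infinitely many query set sizes $m$. This is our main result (Th. 6).

Sec. 2 gives definitions, and Sec. 3 builds the query sets. Sec. 4 bounds the error of tailored mechanisms from above. Sec. 5 bounds the error of efficient mechanisms from below and discusses limitations. Related work appears in Sec. 6, and Sec. 7 concludes.

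## 2 Preliminaries

### 2.1 Database schema and range queries

A database $D$ consists of $n$ records with $d$ binary attributes. We only need queries of the form

```
SELECT COUNT(*) FROM T
WHERE A1 >= 1 AND A4 >= 1 AND ... AND A9 >= 1
```

We identify such a query with the set of attributes it requires to be 1. These queries belong to the grammar of [3]. Numeric attributes in $[0,1)$ with threshold $1/2$ would serve equally well.

A query set $Q$ is a list of $m$ queries, with repetitions allowed. The *popularity set* of a record $r$ is the set of queries that $r$ satisfies [2]. We write $x(r)\in\{0,1\}^m$ for its indicator vector. The true answers are $Q(D)=\sum_{r\in D}x(r)$.

The *maximum error* of an answer vector $y$ is $\|y-Q(D)\|_\infty$. Its *root mean squared (RMS) error* is $\|y-Q(D)\|_2/\sqrt m$, which is never larger. Our upper bounds concern the former and our lower bounds the latter.

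### 2.2 Differential privacy

**Definition 1 (Differential privacy).** Two databases of equal size are neighbors if they differ in one record. A mechanism $M$ is $(\varepsilon,\delta)$-DP on $Q$ if, for all neighbors $D,D'$ and all events $E$,

$$\Pr[M(Q,D)\in E]\le e^\varepsilon\Pr[M(Q,D')\in E]+\delta .$$

The case $\delta=0$ is called pure DP, or $\varepsilon$-DP.

Throughout, $\varepsilon>0$ is a fixed constant. A mechanism is *efficient* if it is computed by randomized circuits of size polynomial in $m,d,n$ that receive both $Q$ and $D$. This includes all polynomial-time algorithms.

**Definition 2 (Factorization norm).** For a map $x$ from records to $\mathbb R^m$, consider all representations $x(r)=R\psi(r)$, where $R$ is a matrix with rows $R_1,\dots,R_m$. Then

$$\gamma_2(x)=\min_{R,\psi}\ \max_j\|R_j\|_2\cdot\max_r\|\psi(r)\|_2 .$$

We write $\gamma_2(Q)$ when $x$ is the map of Sec. 2.1.

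The function $\gamma_2$ is a norm [14]. The *Gaussian matrix mechanism* takes an optimal representation, adds Gaussian noise to $\sum_{r\in D}\psi(r)$, and multiplies by $R$. It is $(\varepsilon,\delta)$-DP with expected maximum error

$$O\big(\gamma_2(Q)\sqrt{\log m\,\log(1/\delta)}\big) \tag{1}$$

on every database [6].

### 2.3 Local pseudorandom generators

**Assumption 1.** There are constants $\tau>0$ and $\ell_0$, and functions $G:\{0,1\}^L\to\{0,1\}^{\lceil L^{1+\tau}\rceil}$, one for each $L$, with two properties. Each output bit depends on at most $\ell_0$ input bits. Every family of polynomial-size circuits distinguishes $G(s)$, for uniform $s$, from a uniform string with advantage $L^{-\omega(1)}$.

Goldreich's function is the usual candidate [15], [16]. Generators of this kind are also among the assumptions behind the obfuscation scheme of [17].

Composing the generator with itself a constant number of times gives any desired polynomial output length. The locality stays constant, and a hybrid argument shows that the output stays pseudorandom.

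### 2.4 Fourier notation

For a set $S$ of coordinates of a Boolean cube, let $\chi_S(u)=(-1)^{\sum_{v\in S}u_v}$. A real function $f$ on the cube has coefficients $\hat f(S)=\mathbb E_u[f(u)\chi_S(u)]$. They satisfy $f=\sum_S\hat f(S)\chi_S$ and Parseval's identity $\sum_S\hat f(S)^2=\mathbb E_u[f(u)^2]$.

## 3 Construction of the Query Set

Let $t$ be a sufficiently large integer, and let $p$ be either $2^t$ or $16^t$. The first value is used for approximate DP and the second for pure DP. Tab. 1 lists the other parameters.

| Symbol | Value | Meaning |
|---|---|---|
| $L$ | $\lceil 2^{t/400}\rceil$ | seed length |
| $W$ | $\binom{3t}{t}$ | number of $t$-subsets of $[3t]$ |
| $\rho$ | $\lfloor\sqrt p/t\rfloor$ | individuals per Fourier coefficient |
| $n$ | $\rho Wp$ | number of records |
| $d$ | $2Ln$ | number of attributes |
| $m$ | $p^2 8^t$ | number of queries |
| $\Lambda$ | $\sqrt p\,(27/4)^{t/2}$ | scale of the error |

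*TABLE 1: Parameters*

We have $n,d\le m$. We also have

$$\frac{(27/4)^t}{3t+1}\le W\le (27/4)^t, \tag{2}$$

because $W(1/3)^t(2/3)^{2t}$ is the largest of the $3t+1$ probabilities of the distribution $\mathrm{Bin}(3t,1/3)$.

By Sec. 2.3, we can fix a generator $G:\{0,1\}^L\to\{\pm1\}^N$ with $2^{14t}\le N\le\mathrm{poly}(L)$ and constant locality $\ell$. Output $j$ is a function of a set $V_j$ of exactly $\ell$ seed positions. For $a\in\{0,1\}^{V_j}$, we write $G_j(a)$ for its value on that assignment. Hidden constants may depend on $\ell$ and $\varepsilon$.

### 3.1 Individuals and tags

Let $\mathbb F$ be the field with $p$ elements. A *tag* is a point $k\in\mathbb F^2$. There will be one query $q_{k,u}$ for each tag $k$ and each $u\in\{0,1\}^{3t}$.

There are $p^4\ge\rho W$ polynomials over $\mathbb F$ of degree at most 4 with constant term zero. Assign $\rho$ of them to each $t$-subset $w$ of $[3t]$, using none twice. An *individual* $i$ is an assigned polynomial plus an arbitrary constant, so there are $n$ individuals. Let $w_i$ be the subset to which its polynomial was assigned, and let $T_i\subseteq\mathbb F^2$ be its graph. Then:

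- **(P1)** $|T_i|=p$, and $|T_i\cap T_{i'}|\le4$ for $i\ne i'$.
- **(P2)** For every tag $k$ and $t$-subset $w$, the set $I(k,w)=\{i: k\in T_i,\ w_i=w\}$ has exactly $\rho$ elements.

The first holds because a nonzero polynomial of degree at most 4 has at most 4 roots. The second holds because exactly one shift of each polynomial passes through $k$.

### 3.2 Query generation

Individual $i$ owns a *block* of $2L$ attributes $A_{i,v,b}$, with $v\in[L]$ and $b\in\{0,1\}$. The value $A_{i,v,b}=1$ can be read as the claim that bit $v$ of the seed of $i$ equals $b$. An arbitrary record may make both claims about a bit, or neither.

Alg. 1 generates a query set together with a database. Every draw uses fresh randomness.

**Algorithm 1** Generating an instance $(Q,D)$

```
 1: for each tag k and each t-subset w of [3t] do
 2:     draw θ[k,w] uniformly from [-1,1]
 3: for each individual i do
 4:     draw a seed s_i uniformly from {0,1}^L
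 5:     r_i ← the record that is 1 outside block i and has
              A[i,v,b] = 1 exactly when bit v of s_i is b
 6:     for each k in T_i do
 7:         draw a sign c[i,k] in {-1,+1} with mean θ[k,w_i]
 8:         for each σ in {0,1}^(w_i) do
 9:             draw j from [N], then a from {0,1}^(V_j), uniformly
10:             if G_j(a)·χ_(w_i)(σ) = c[i,k]·G_j(s_i) then
11:                 C(i,k,σ) ← { A[i,v,a_v] : v in V_j }
12:             else
13:                 C(i,k,σ) ← all of block i
14: for each tag k and each u in {0,1}^(3t) do
15:     q[k,u] ← the union, over all individuals i, of
                   C(i, k, u restricted to w_i)   if k is in T_i,
                   all of block i                 otherwise
16: return Q = (q[k,u]) and D = (r_i)
```

The signs $(c_{ik})_{k\in T_i}$ form the codeword of individual $i$. They enter $Q$ only through the encrypted bits $c_{ik}G_j(s_i)$ in step 10.

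### 3.3 Properties of the popularity sets

A record *touches* block $i$ if it has a zero in that block. For a block content $z\in\{0,1\}^{2L}$ other than all ones, and for $k\in T_i$, define

$$f^z_{ik}(\sigma)=\mathbf 1[\,z\text{ is 1 on all of }C(i,k,\sigma)\,].$$

We also view $f^z_{ik}$ as a function of $u\in\{0,1\}^{3t}$ that depends only on the coordinates in $w_i$.

**Theorem 1.** Every record $r$ is of one of three types.

1. It touches no block, and $x(r)$ is the all-ones vector.
2. It touches only block $i$, where its content is $z$. Then $x(r)_{k,u}=f^z_{ik}(u)$ for $k\in T_i$, and $x(r)_{k,u}=0$ otherwise.
3. It touches at least two blocks, and $x(r)$ has at most $4\cdot8^t$ ones.

*Proof:* An untouched block meets every requirement placed on it. A record that touches block $i$ fails every query whose tag lies outside $T_i$. This gives the first two cases. A record that touches blocks $i$ and $i'$ can satisfy only queries with tags in $T_i\cap T_{i'}$, and (P1) applies. □

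The next theorem says that every record of type 2 carries a multiple of the codeword, up to a remainder with small Fourier coefficients. Condition on the seeds and signs. With $(j,a)$ drawn as in step 9, put

$$\alpha_i^{\pm}(z)=\Pr_{j,a}\big[\,G_j(a)G_j(s_i)=\pm1\ \text{ and }\ z_{v,a_v}=1\text{ for all }v\in V_j\,\big].$$

Let $\mu_i(z)=(\alpha_i^+(z)+\alpha_i^-(z))/2$ and $\lambda_i(z)=(\alpha_i^+(z)-\alpha_i^-(z))/2$. Both lie in $[-1,1]$, and *neither depends on the tag*. Define the remainder $h^z_{ik}$ by

$$f^z_{ik}=\mu_i(z)+\lambda_i(z)\,c_{ik}\,\chi_{w_i}+h^z_{ik}. \tag{3}$$

**Definition 3 (Good instance).** Let $\zeta=\sqrt{L/2^t}$. An outcome of Alg. 1 is *good* if $|\hat h^z_{ik}(S)|\le\zeta$ for all $i$, all $k\in T_i$, all $z$ other than all ones, and all $S\subseteq w_i$.

**Theorem 2.** The outcome of Alg. 1 is good with probability $1-o(1)$ as $t\to\infty$. Moreover, if $z$ is the content of block $i$ in the record $r_i$, then $\lambda_i(z)=\lambda_0$, where $\lambda_0=2^{-\ell-1}$.

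*Proof:* Fix the seeds, the signs, and $i,k,z$. Since $z$ contains a zero, $f^z_{ik}(\sigma)=1$ exactly when the test in step 10 succeeds and $z_{v,a_v}=1$ for all $v\in V_j$. This has probability $\alpha_i^+(z)$ if $c_{ik}\chi_{w_i}(\sigma)=1$, and $\alpha_i^-(z)$ otherwise. Hence $h^z_{ik}(\sigma)$ has mean zero.

Different values of $\sigma$ use independent draws. So $\hat h^z_{ik}(S)$ is an average of $2^t$ independent mean-zero variables, each confined to an interval of length 1. By Hoeffding's inequality,

$$\Pr\big[|\hat h^z_{ik}(S)|>\zeta\big]\le2e^{-2\cdot2^t\zeta^2}=2e^{-2L}.$$

There are at most $np\,4^L2^t\le m^24^L$ choices of $(i,k,z,S)$. The total failure probability is at most $2m^2(4/e^2)^L=o(1)$.

For the record $r_i$, the condition on $z$ holds exactly when $a$ is the restriction of $s_i$ to $V_j$. This has probability $2^{-\ell}$ and implies $G_j(a)=G_j(s_i)$. Thus $\alpha_i^+(z)=2^{-\ell}$ and $\alpha_i^-(z)=0$. □

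The quantities studied in [3] are trivial for these query sets. The all-ones record satisfies every query, so the overlap graph of the queries is complete. The all-zeros record satisfies none, so the $L_1$ sensitivity is exactly $m$.

## 4 Bounding the Error of Tailored Mechanisms

Fix a good instance. Write $x=x'+x''$, where $x''$ agrees with $x$ on records of type 3 and is zero on the others.

### 4.1 Bounding $\gamma_2(Q)$

**Theorem 3.** On a good instance,

$$\gamma_2(x')\le 1+\Lambda p^{-1/4}+2\sqrt L\,\Lambda\,(8/9)^{3t/2},\qquad \gamma_2(x'')\le2\cdot8^{t/2}.$$

*Proof:* For $x''$, take $R$ to be the identity and use Th. 1. We split $x'$ into three maps and apply the triangle inequality.

The first map is the all-ones vector on the record of type 1 and zero elsewhere. Its factorization norm is 1.

The second map sends a record of type 2, with block $i$ and content $z$, to $\lambda_i(z)b_i$, where

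$$(b_i)_{k,u}=\begin{cases}c_{ik}\chi_{w_i}(u)&\text{if }k\in T_i,\\0&\text{otherwise.}\end{cases}$$

It is zero on other records. Let $R$ have the columns $b_i$, and let $\psi(r)$ be $\lambda_i(z)$ times the $i$th unit vector. By (P2), each row of $R$ has exactly $\rho W$ nonzero entries, all $\pm1$. By Eq. 2, the norm of this map is at most $\sqrt{\rho W}\le\Lambda p^{-1/4}$.

The third map is what remains. By Eq. 3, on a record of type 2 it equals $g_k(u)$ at $(k,u)$, where $g_k=\mu_i(z)+h^z_{ik}$ for $k\in T_i$ and $g_k=0$ for other tags. We factor it as

$$g_k(u)=\sum_{S\subseteq[3t]}\Big(3^{-|S|/2}\chi_S(u)\Big)\Big(3^{|S|/2}\hat g_k(S)\Big).$$

The second factors, indexed by $(k,S)$, form $\psi(r)$. The first factors are the nonzero entries of row $(k,u)$ of $R$. That row has squared norm

$$\sum_{S\subseteq[3t]}3^{-|S|}=(4/3)^{3t}.$$

The coefficient $\hat g_k(S)$ vanishes unless $k\in T_i$ and $S\subseteq w_i$. Since the instance is good,

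$$\|\psi(r)\|_2^2\le p\Big(2+2\zeta^2\sum_{S\subseteq w_i}3^{|S|}\Big)=p\,(2+2L2^t)\le4pL2^t.$$

The norm of the third map is therefore at most

$$2\sqrt{pL}\,(128/27)^{t/2}=2\sqrt L\,\Lambda\,(8/9)^{3t/2}.\qquad\square$$

The polynomial saving comes from the last factor: $(8/9)^{3/2}<2^{-0.254}$.

**Corollary 1.** For $p=2^t$, every good instance has $\gamma_2(Q)=O(2^{-t/4}\Lambda)$.

*Proof:* We have $p^{-1/4}=2^{-t/4}$ and $\sqrt L\,2^{-0.254t}=O(2^{-t/4})$. Also $1\le8^{t/2}=\Lambda(16/27)^{t/2}\le2^{-t/3}\Lambda$. Add the two bounds of Th. 3. □

Given the seeds and signs, all these factorizations can be evaluated in polynomial time. An accurate Gaussian mechanism for $Q$ is thus cheap to run for anyone who holds this information.

### 4.2 The case of pure DP

When a map takes few distinct values, Gaussian noise can be modified to give pure DP at little cost. Comparisons of this kind between pure and approximate DP are due to Nikolov, Talwar and Zhang [5]. We include a proof of the form we need.

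The proof uses Gaussian concentration [18]. If $g$ is a standard Gaussian vector and $\Pr[g\in B]\ge1/2$, then $\Pr[\mathrm{dist}(g,B)\ge v]\le e^{-v^2/2}$ for all $v\ge0$.

**Theorem 4.** Let $\xi$ be a map from records to $\mathbb R^m$ with at most $K$ distinct values. There is an $\varepsilon$-DP mechanism that adds data-independent noise to $\sum_{r\in D}\xi(r)$ and has expected maximum error $O\big(\gamma_2(\xi)\sqrt{\log(2K)\log(2m)}/\varepsilon\big)$.

*Proof:* By scaling, assume $\xi=R\psi$, where the rows of $R$ and the values of $\psi$ have norm at most 1. Keeping one value of $\psi$ per value of $\xi$, we may assume that $\psi$ takes values among $\psi_1,\dots,\psi_K$. Put $b=\sqrt{2\ln(4K)}$ and

$$B=\{g:\max_j|\langle g,\psi_j\rangle|\le b\},\qquad B'=\{g:\max_j|\langle g,\psi_j\rangle|\le b+2\}.$$

By a union bound, $B$ has Gaussian measure at least $1/2$. Define

$$V(y)=\sup_{g\in B'}\Big(\langle g,y\rangle-\tfrac12\|g\|_2^2\Big)=\tfrac12\|y\|_2^2-\tfrac12\mathrm{dist}(y,B')^2 .$$

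Let $Y$ have density proportional to $e^{-V}$; integrability is shown below. The mechanism outputs $R\big(\sum_{r\in D}\psi(r)+\beta Y\big)$, where $\beta=2(b+2)/\varepsilon$.

By the first expression for $V$, a shift by $(\psi_j-\psi_{j'})/\beta$ changes $V$ by at most $\varepsilon$. This proves privacy.

Relative to a standard Gaussian $g$, the density of $Y$ is proportional to $\omega(g)=\exp(\mathrm{dist}(g,B')^2/2)\ge1$. For $v=0,1,2,\dots$, let $E_v$ be the event $v\le\mathrm{dist}(g,B)<v+1$. It has probability at most $e^{-v^2/2}$. The set $B'$ contains all points within distance 2 of $B$, so $\omega\le e^{(v-1)^2/2}$ on $E_v$. Hence

$$1\le\mathbb E\,\omega\le\sum_{v\ge0}e^{1/2-v}<\infty.$$

Let $X=\|Rg\|_\infty$ and $a_v=\sqrt{2\ln(2m)+v^2}\ge1$. Then

$$\mathbb E[X\mathbf 1_{E_v}]\le a_v\Pr[E_v]+\int_{a_v}^\infty2m\,e^{-y^2/2}\,dy\le(a_v+1)e^{-v^2/2}.$$

It follows that $\mathbb E\|RY\|_\infty\le\mathbb E[X\omega]\le\sum_v(a_v+1)e^{1/2-v}=O(\sqrt{\log(2m)})$. Multiplying by $\beta$ gives the error bound. □

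**Corollary 2.** For $p=16^t$, the query set of every good instance has an $\varepsilon$-DP mechanism that adds data-independent noise and has expected maximum error $O(t\,2^{-0.251t}\Lambda)$.

*Proof:* By Th. 1, $x'$ takes at most $n4^L+2$ values. Apply Th. 4 to it with budget $\varepsilon/2$. By Th. 3, the error is

$$O\Big(\sqrt{Lt}\,\big(1+2^{-t}\Lambda+\sqrt L\,2^{-0.254t}\Lambda\big)\Big).$$

This is within the claimed bound, because $L=O(2^{0.0025t})$.

The sum of $x''$ has $L_1$ sensitivity at most $8\cdot8^t$. The Laplace mechanism with budget $\varepsilon/2$ answers it with expected maximum error $O(t\,8^t)$. Here $8^t=\Lambda(16/27)^{t/2}\le2^{-t/3}\Lambda$. Output the sum of the two answers. □

## 5 Bounding the Error of Efficient Mechanisms

### 5.1 Tracing an individual

The mechanisms of Sec. 4 use the codewords, which an efficient algorithm cannot read from $Q$. We show that access to the database does not make up for this. The proof adapts the fingerprinting method [13], [19], [20], [21].

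**Theorem 5.** Suppose Assumption 1 holds, and let $M$ be an efficient mechanism that is $(\varepsilon,1/n)$-DP on every query set. For either choice of $p$ and all sufficiently large $t$, there is a good instance $(Q,D)$ on which, with probability at least $1/20$, the RMS error of $M$ exceeds

$$\frac{\lambda_0\rho\sqrt W}{20}=\Omega(\Lambda/t^{3/2}).$$

*Proof:* The last estimate follows from Eq. 2. Suppose the claim fails for infinitely many $t$, and consider a large such $t$. Run Alg. 1 and let $y=M(Q,D)$. Expectations are over both Alg. 1 and $M$.

*Step 1: the answers reveal averages of the signs.* For a tag $k$, let $y_k$ be the function $u\mapsto y_{k,u}$. For a $t$-subset $w$, let $\phi_{k,w}$ be $\hat y_k(w)/(\lambda_0\rho)$ truncated to $[-1,1]$, and let

$$\bar c_{k,w}=\frac1\rho\sum_{i\in I(k,w)}c_{ik}.$$

At tag $k$, the contribution of $r_i$ depends only on the coordinates in $w_i$. Since $|w_i|=|w|$, its coefficient at $w$ vanishes unless $i\in I(k,w)$. In that case, on a good instance, Eq. 3 and Th. 2 show that the coefficient is within $\zeta$ of $\lambda_0c_{ik}$.

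Let $\eta=y-Q(D)$. On a good instance we obtain

$$|\phi_{k,w}-\bar c_{k,w}|\le\frac{\zeta}{\lambda_0}+\frac{|\hat\eta_k(w)|}{\lambda_0\rho}.$$

By Cauchy–Schwarz and Parseval, the average of $|\hat\eta_k(w)|$ over the $p^2W$ pairs $(k,w)$ is at most the RMS error divided by $\sqrt W$.

By our supposition and Th. 2, the probability that the instance is not good or the RMS error exceeds the threshold is at most $1/20+o(1)$. On that event we use $|\phi_{k,w}-\bar c_{k,w}|\le2$. Since $\zeta=o(1)$,

$$\frac1{p^2W}\sum_{k,w}\mathbb E|\phi_{k,w}-\bar c_{k,w}|\le\frac1{20}+\frac2{20}+o(1)\le\frac16. \tag{4}$$

*Step 2: some individual has a large score.* Define

$$Z_i=\sum_{k\in T_i}\phi_{k,w_i}\,(c_{ik}-\theta_{k,w_i}),$$

so that $|Z_i|\le2p$. Given all the signs, $y$ is independent of $\theta$. The prior on $(1+\theta_{k,w})/2$ is uniform, so Laplace's rule of succession gives

$$\mathbb E[\theta_{k,w}\mid c]=\frac{\rho}{\rho+2}\,\bar c_{k,w}.$$

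Consequently,

$$\sum_i\mathbb E Z_i=\rho\sum_{k,w}\mathbb E\big[\phi_{k,w}(\bar c_{k,w}-\theta_{k,w})\big]=\frac{2\rho}{\rho+2}\sum_{k,w}\mathbb E[\phi_{k,w}\bar c_{k,w}].$$

For each pair we have $\phi\bar c\ge\bar c^{\,2}-|\phi-\bar c|$ and $\mathbb E\,\bar c^{\,2}\ge\mathbb E\,\theta^2=1/3$. By Eq. 4 and $\rho\ge2$, the sum is at least $p^2W/6$. There are $\rho Wp$ individuals, so we can fix one with

$$\mathbb E Z_i\ge\frac{p}{6\rho}\ge\frac{t\sqrt p}{6}. \tag{5}$$

*Step 3: privacy and efficiency force a small score.* Let $D'$ be $D$ with $r_i$ replaced by the all-ones record. Let $Z_i'$ be the score computed from $M(Q,D')$. For each outcome of Alg. 1, the absolute score is a function of the mechanism's output with values in $[0,2p]$. Integrating Def. 1 over its level sets, and using $n\ge p$, gives

$$\mathbb E|Z_i|\le e^\varepsilon\,\mathbb E|Z_i'|+2. \tag{6}$$

The experiment defining $Z_i'$ uses $s_i$ only through the values $G_j(s_i)$ in step 10. Replace the string $G(s_i)$ with a uniform $U\in\{\pm1\}^N$, leaving the values $G_j(a)$ unchanged. Call the resulting score $Z_i''$. We claim that, for large $t$,

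$$\mathbb E|Z_i'|\le\mathbb E|Z_i''|+1. \tag{7}$$

Otherwise, the gap exceeds 1 for some fixing of all draws of Alg. 1 other than $s_i$. Hard-wire those draws, rounding $\theta$ to $O(t)$ bits. A circuit of size $2^{O(t)}=\mathrm{poly}(L)$ can then take an $N$-bit string, build $Q$ and $D'$, run $M$, and accept with probability within $1/(8p)$ of the absolute score divided by $2p$. It distinguishes $G(s_i)$ from $U$ with advantage at least $1/(4p)=1/\mathrm{poly}(L)$. Pseudorandomness permits this for only finitely many $t$.

It remains to bound $Z_i''$. Individual $i$ draws $p2^t$ indices $j$. They are distinct except with probability at most $(p2^t)^2/N\le1/p$.

Condition on distinct indices. The products $c_{ik}U_j$ used in step 10 are then independent uniform signs, whatever the values of $c$ and $\theta$. Therefore, given $\theta$ and the output of $M$, the signs $c_{ik}$ for $k\in T_i$ are still independent with means $\theta_{k,w_i}$. The conditional second moment of $Z_i''$ is at most $p$. Including the event of a repeated index,

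$$\mathbb E|Z_i''|\le\sqrt p+2. \tag{8}$$

Eq. 6, Eq. 7 and Eq. 8 give $\mathbb EZ_i\le e^\varepsilon(\sqrt p+3)+2$. For large $t$, this contradicts Eq. 5. □

### 5.2 The separation

We now compare the two sides.

**Theorem 6 (Main result).** Suppose Assumption 1 holds, and fix $\varepsilon>0$. Let $M$ be an efficient mechanism that is $(\varepsilon,1/n)$-DP on every set of COUNT range queries. Each of the following holds for infinitely many $m$, for some set $Q$ of $m$ such queries over at most $m$ binary attributes and some database $D$ of at most $m$ records.

**(a)** With probability at least $1/20$, the RMS error of $M(Q,D)$ is

$$\Omega\big(m^{1/20}/\log^{3/2}m\big)\cdot\gamma_2(Q).$$

In particular, it is at least $m^{1/21}$ times the expected maximum error of the $(\varepsilon,1/n)$-DP Gaussian matrix mechanism for $Q$.

**(b)** There is an $\varepsilon$-DP mechanism $M^*$ for $Q$ that adds data-independent noise, such that with probability at least $1/20$, the RMS error of $M(Q,D)$ is at least $m^{1/44}$ times the expected maximum error of $M^*$.

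*Proof:* For (a), take $p=2^t$, so that $m=2^{5t}$. By Th. 5 and Cor. 1, the ratio of the error to $\gamma_2(Q)$ is $\Omega(2^{t/4}/t^{3/2})$. Since $n\le m$, Eq. 1 costs only a further factor $O(\log m)$.

For (b), take $p=16^t$, so that $m=2^{11t}$. By Th. 5 and Cor. 2, the ratio is $\Omega(2^{0.251t}/t^{5/2})$. For large $t$, this exceeds $2^{t/4}=m^{1/44}$. □

Every $\varepsilon$-DP mechanism is also $(\varepsilon,1/n)$-DP. Part (b) therefore applies in the pure model of [3], and for every $\delta\le1/n$. In all these models, under Assumption 1, no efficient mechanism is within a factor $m^{o(1)}$ of the optimal error on all sets of range queries.

### 5.3 Limitations

The lower bound is conditional on Assumption 1. We do not know whether one-way functions suffice.

The hard queries constrain polynomially many attributes. The theorem says nothing about query sets in which each query involves only a few attributes. It is also asymptotic, and does not predict errors at practical sizes.

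The exponents are not claimed to be tight. Adding Gaussian noise to each answer is within $\sqrt m$ of $\gamma_2(Q)$ up to logarithmic factors, and we do not determine the best exponent for range queries. Finally, $M^*$ uses the noise of Th. 4. We prove no separation from matrix mechanisms that are restricted to Laplace noise.

## 6 Related Work

**Sensitivity analysis.** Xiao and Tao [2] introduce popularity sets and prove that computing the sensitivity is NP-hard. Inan, Gursoy and Saygin [3] relate popularity sets to cliques, and show that the overlap graph does not determine the sensitivity. Our lower bound holds even when both the cliques and the sensitivity are known.

**Mechanisms tailored to a query set.** The geometric approach [22], [5], [6] gives nearly optimal mechanisms in time polynomial in the size of the record domain. HDMM [7] optimizes over restricted families of measurements for conjunctive queries. ResidualPlanner [8] and weighted Fourier factorizations [9] are optimal among Gaussian matrix mechanisms for marginals, and the latter also for a class of product queries. QuerySmasher [10] extends this line to query sets that can be answered from low-dimensional marginals. Th. 6 shows that, under Assumption 1, such optimality guarantees cannot be extended efficiently to all sets of range queries, even by leaving the class of matrix mechanisms.

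**Computational lower bounds.** Dwork et al. [23] connect private query release with traitor tracing. The closest predecessor of our work is Ullman [13], who proves hardness for queries given as input. His queries are general circuits or, using local generators, circuits of depth six. His benchmark is constant error as a fraction of the database size. The classical lower bounds for conjunctions restrict the mechanism, either to synthetic output [24] or to statistical-query access [25]. We know of no earlier result that excludes a polylogarithmic ratio to the matrix mechanism for range queries. Gaucher et al. [26] prove a related information-theoretic result: private mean estimation is harder when the covariance is unknown.

**Techniques.** Encrypting a fingerprinting code inside the queries, with a local generator as the cipher, is from [13]. The score in Sec. 5.1 follows [19], [20], [21]. Fourier measurements for marginals go back to [27]. The row norm $(2/\sqrt3)^{3t}$ in Th. 3 also appears in the factorization norm of subcubes [14]. The contribution here is the encoding of Sec. 3, which uses single conjunctions and keeps the factorization norm small over all possible records.

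## 7 Conclusion

Assuming local pseudorandom generators, every efficient private interface for arbitrary batches of range counts has polynomially more error than necessary on some batches. This holds for constant $\varepsilon$ and all $\delta\le1/n$, and knowing the exact sensitivity does not help. Two questions remain open: the best exponent for range queries, and the number of attributes per query at which a polynomial loss first appears.
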